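# Nonparametric Kernel Clustering with Bandit Feedback in Almost Linear Time, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric clustering with bandit feedback, $N$ arms must be split into $K$ groups of identical distributions. The KABC algorithm of Thuot et al. (2026) does so with about $Ns_*^{-2}\log(N/\delta)$ observations, where $s_*$ is a variance-aware signal-to-noise ratio. Its authors note that its computational cost can be lowered to order $N(K+s_*^{-2})\log N$. We study how far the dependence on $K$ can be improved. For every translation-invariant characteristic kernel on $\mathbb R^d$, we construct a $\delta$-PAC algorithm that keeps the budget of KABC up to an absolute constant, and whose time per arm is subpolynomial in $K$. For Gaussian, Laplace and Matérn kernels, the total time is $\tilde O(N(ds_*^{-2}+K^{o(1)}))$. The key step replaces each empirical mean by a short list of signed averages. Two lower bounds mark the limits of this improvement. An algorithm that sees the data only through the kernel needs $\Omega(NKs_*^{-2})$ evaluations. An almost linear time algorithm with the smaller budget known for Gaussian arms would solve constant-factor Euclidean closest pair in almost linear time, however adaptively it samples.

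## 1. Introduction

Clustering a large collection of items consumes two resources: the data needed to tell the groups apart, and the computation needed to find them. The second becomes the bottleneck when the groups are numerous. Comparing each of $N$ items with a representative of each of $K$ groups takes $NK$ comparisons, which is quadratic when $K$ is proportional to $N$.

In *clustering with bandit feedback* (Yang et al., 2024; Thuot et al., 2025), the items are arms that the learner samples sequentially. Thuot et al. (2026) removed the parametric assumptions from this problem, so that two arms belong together when their distributions coincide. Their algorithm KABC runs a kernel two-sample test on every pair of arms. It recovers the partition with probability $1-\delta$ from

$$O\big(Ns_*^{-2}\log(Nk_*/\delta)\big)\ \text{ observations},\qquad k_*=\lceil\log_2(128/s_*^2)\rceil. \tag{1}$$

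They give its cost as $O((N+s_*^{-2})N\log N)$, reducible to $O((K+s_*^{-2})N\log N)$. These counts apply if an operation on kernel mean embeddings costs one unit. Computed from kernel values, the test statistics take about $N^2s_*^{-4}$ evaluations.

We ask how much computation the budget (1) really requires. One might expect a power of $K$ to be unavoidable. At this budget, the worst estimation error among the arms can be a constant fraction of the distance between groups. Matching the estimates is then a constant-factor near neighbor problem, for which no almost linear time algorithm is known.

**Our contribution (the computational cost of the budget of KABC).** We prove three main results.

- *The term $K$ can be replaced by $\exp(O(\log^{2/3}K))$ at the budget (1)* (Theorem 1). Like KABC, the algorithm knows nothing about the environment except $K$.
- *The kernel trick alone cannot achieve this* (Theorem 3). With access to kernel values only, the sum $K+s_*^{-2}$ must become at least a product.
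- *A refined budget meets the near neighbor barrier* (Theorem 4). Thuot et al. (2026) suggest that a variant of KABC could match the Gaussian rate of Thuot et al. (2025). Doing so in almost linear time would solve constant-factor closest pair in almost linear time.

Section 2 gives the setting, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 discusses what remains open. All proofs are in the appendices.

**Related work on clustering with bandit feedback.** Yang et al. (2024) obtain the optimal Gaussian budget as $\delta\to0$. Thuot et al. (2025) attain the optimal non-asymptotic rate in polynomial time, by comparing each arm with $K$ centers. Chandran et al. (2026) reduce the cost of the sampling rule in parametric models. We know of no earlier guarantee in this literature that has the budget (1) and a time per arm sublinear in $K$.

**Related work on fast kernel methods and similarity search.** A single kernel two-sample test can be accelerated by thinning, random features, Nyström approximation or fast summation (Domingo-Enrich et al., 2023; Choi and Kim, 2024; Chatalic et al., 2025; Choi et al., 2026). This leaves the number of comparisons unchanged.

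The closest work on that number is by Aamand et al. (2024). They identify a distribution among $K$ known ones that are separated in total variation. In their data structure model, a small sample size forces a query time of $K^{1-o(1)}$. Theorem 1 shows that kernel separation behaves very differently. For general Euclidean points, locality-sensitive hashing with gap $c$ costs $K^{\Theta(1/c^2)}$ per point (Andoni and Indyk, 2006; O'Donnell et al., 2014).

We use several known tools:

- random Fourier features (Rahimi and Recht, 2007);
- Levin's method of splitting effort across scales (see Goldreich, 2017, and Graf et al., 2025, for a bandit analogue);
- the robust center of Hsu and Sabato (2016) and the hash functions of Datar et al. (2004);
- a partition of $\ell_\infty$ that combines ideas of Indyk (2001) and Miller et al. (2013). See Krauthgamer et al. (2026) for recent fast decompositions.

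Hashing random perturbations of a point goes back to Panigrahy (2006). The new ingredient here is Lemma 7, where the perturbations come from the arm's own observations.

## 2. Nonparametric Clustering with Bandit Feedback and Its Cost

**Model and $\delta$-PAC objective.** An environment consists of distributions $\nu_1,\dots,\nu_N$ on $\mathbb R^d$. Equality of distributions defines a partition $\mathcal C^*$ into $K$ groups, where $2\le K<N$ is known. An algorithm pulls arms adaptively, stops after $\tau$ pulls, and returns a partition. It is $\delta$-PAC if it returns $\mathcal C^*$ with probability at least $1-\delta$ in every environment with $K$ groups. We call $\tau$ its budget.

**Kernel and signal-to-noise ratio.** The kernel $g$ is continuous, positive definite, translation invariant and characteristic. We normalize it so that $g(x,x)=1$. Let $\mu_i$ be the kernel mean embedding of $\nu_i$, and let $\Delta_{ij}=\|\mu_i-\mu_j\|$. The RKHS variance of $\nu$ is $\mathcal V(\nu)=\mathbb E[1-g(X,X')]$, with $X,X'\sim\nu$ independent. Writing $\mathcal V_i=\mathcal V(\nu_i)$, the signal-to-noise ratio of Thuot et al. (2026) is

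$$s_*^2=\min_{\nu_i\ne\nu_j}\Big(\frac{\Delta_{ij}^2}{\mathcal V_i\vee\mathcal V_j}\wedge2\Delta_{ij}\Big)\in(0,4].$$

We call $g$ a *Gaussian mixture* if

$$g(x,y)=\int_0^1\exp\big(-a(u)^2\|x-y\|^2/2\big)\,du$$

for a nonincreasing function $a\ge0$. This covers the Gaussian, Euclidean Laplace, Matérn and inverse multiquadric kernels.

**Cost model.** Arithmetic, comparisons, rounding, elementary functions, and scalar uniform or Gaussian draws cost one unit. A pull, an evaluation of $g$ or $a$, and a draw from the spectral measure of $g$ cost $O(d)$. The notation $\tilde O$ hides a fixed power of $\log(N/(\delta s_*))$.

## 3. Hashed Kernel Active Bandit Clustering (HKABC)

HKABC keeps the doubling schedule of KABC and replaces its fixed-budget subroutine.

> **Algorithm 1: HKABC$(\delta,K)$.** For $k=1,2,\dots$, run HCLUSTER$(2^k,\delta/(4k^2))$. Return the first partition obtained.

> **Algorithm 2: HCLUSTER$(n,\delta')$.**
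> 1. Sample and sketch every arm. Divide the arms into batches of size $K$, the last possibly smaller. Set $P=\emptyset$.
> 2. For each batch, replace $P$ by one arm from each component of LINK$(P\cup\text{batch})$. Give up if $|P|>K$.
> 3. Give up if $|P|<K$.
> 4. For each batch, run LINK$(P\cup\text{batch})$. Give up unless every component contains exactly one arm of $P$. Assign each arm to the arm of $P$ in its component.
> 5. Return the resulting partition.

*Overview of HCLUSTER.* The routine LINK builds a graph on at most $2K$ arms. With high probability it connects equal arms, whatever the value of $n$. Once $n$ is a large multiple of $s_*^{-2}$, it connects no others. Step 2 therefore collects distinct representatives, and Step 4 certifies the assignment.

**Sketching an arm.** Let $C$ be a large absolute integer, and set

$$\ell=\Big\lceil\log\frac{Nn}{\delta'}\Big\rceil,\qquad r=\lceil\log^{2/3}(2K)\rceil,\qquad L=r\Big\lceil\frac{C\log(N/\delta')}{r}\Big\rceil .$$

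A *feature* is a random map $f:\mathbb R^d\to\mathbb R^2$ with $\mathbb E\langle f(x),f(y)\rangle=g(x,y)$, chosen as follows.

- If $g$ is a Gaussian mixture, let $\theta(u)=(u+1/n)\log(n+1)$. Draw $u$ with density $1/\theta$ on $(0,1)$ and $\omega\sim\mathcal N(0,a(u)^2I_d)$. Set $f(x)=\sqrt{\theta(u)}\,(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$ and $\kappa=C\ell^2$.
- Otherwise, draw $\omega$ from the spectral measure. Set $f(x)=(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$ and $\kappa=n$.

Let $t_0=\kappa\ell^5$. All features are independent and shared by all arms. Each arm $i$ receives three sketches, computed from separate observations.

1. *Variance.* Let $\hat v_i$ be $1/n$ plus the average of $1-g(X,X')$ over $nL$ independent pairs.
2. *Fine sketch.* Draw $R=Ct_0\ell$ features and let $F=R^{-1/2}(f_1,\dots,f_R)$. Let $Y_{i1},\dots,Y_{iL}$ be the averages of $F$ over $L$ disjoint blocks of $n$ observations. Among these $L$ points, let $z_i$ be the center of the smallest ball that contains more than half of them.
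3. *Coarse sketch.* For each level $t\in\{t_0,2t_0,4t_0,\dots\}$ with $t\le\kappa n$, draw $Ct\ell^2$ features. Estimate the mean of each of their coordinates by the median of $C\ell$ block averages, with blocks of size $b_t=\lceil t_0n/(t\ell)\rceil$, and multiply it by $\sqrt{b_t/\kappa}$. All levels reuse the same $C(n+\ell)$ observations. These numbers, with a zero appended, form $y_i\in\mathbb R^D$.

The fine sketch detects differences spread over many frequencies. The coarse sketch detects differences carried by rare ones.

**Matching arms through signed averages.** Split $\{1,\dots,L\}$ into $L/r$ intervals of length $r$. A *pattern* is a vector $w\in\{-1,0,1\}^L$ that is supported on one interval and satisfies $\sum_aw_a\ge r/2$. Define

$$Y_i^w=\frac{\sum_aw_aY_{ia}}{\sum_aw_a}.$$

There are at most $L3^r$ patterns. Lemma 7 shows that, for two equal arms, some pattern reduces the block noise by a factor of order $\sqrt r$, except with probability $e^{-\Omega(L)}$. This growing gap makes hashing cheap.

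Arm $i$ belongs to *class* $v\in2^{\mathbb Z}$ if $\hat v_i/2\le v\le4\hat v_i$, so it belongs to at most four classes. For a class $v$, put

$$\rho=\sqrt{800v/n},\qquad q=\lceil4\log(2K)\rceil,\qquad p=e^{-0.4q/\sqrt r}.$$

A *hash* $h$ consists of $q$ independent functions $x\mapsto\lfloor\langle\gamma,x\rangle/(30\rho)+U\rfloor$, with $\gamma$ standard Gaussian and $U$ uniform on $[0,1]$.

> **Algorithm 3: LINK$(S)$.** Start from the empty graph on $S$. For each class $v$ present in $S$, repeat the following $C\ell$ times with fresh randomness.
> 1. Partition the arms of $S$ in class $v$ by applying Lemma 8 to the points $y_i/(4\sqrt v)$.
> 2. For each pattern $w$, call such an arm *active* if $\|Y_i^w-z_i\|\le5\rho$. Then repeat $\lceil2/p\rceil$ times:
>    - Draw a hash $h$, and sort the active arms into buckets according to their part and to $h(Y_i^w)$.
>    - Join each active arm $i$ to the first arm $j$ of its bucket if $\|Y_i^w-Y_j^w\|\le30\rho$.
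>
> Return the connected components.

**Theorem 1 (HKABC is $\delta$-PAC and almost linear).** *There is an absolute constant $C'$ such that, for every kernel as in Section 2 and every $\delta\in(0,1]$, HKABC$(\delta,K)$ is $\delta$-PAC. With probability at least $1-\delta$, its budget satisfies*

$$\tau\le C'\,\frac N{s_*^2}\log\frac{Nk_*}{\delta},$$

*and its running time is*

$$\tilde O\Big(N\big(d\,s_*^{-\alpha}+e^{C'\log^{2/3}K}\big)\Big),$$

*where $\alpha=2$ if $g$ is a Gaussian mixture and $\alpha=4$ otherwise.*

No condition is placed on the group sizes, the supports or the dimension. For Gaussian mixtures, the first term is, up to logarithms, the time needed to read the observations that KABC collects.

## 4. Lower Bounds

**The observations cannot be dispensed with.** We first record a routine two-point bound. It shows that, for Gaussian mixtures, the time in Theorem 1 is optimal in the worst case up to logarithms, the term $K^{o(1)}$, and the cost $d$ of reading an observation.

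**Proposition 2.** *Let $K\le N/2$, $\delta\le1/8$ and $0<p\le1/4$. Suppose that $g\le1/2$ on all distinct pairs of some $K$ points. For every $\delta$-PAC algorithm, there is an environment with $p\le s_*^2\le2p$ in which $\tau\ge\frac N{8s_*^2}\log\frac N{32\delta}$ with probability at least $1/4$.*

**The kernel trick does not suffice.** A *kernel algorithm* never sees the coordinates of its observations. It may adaptively request $g(X,X')$ for any two of them, and its pulls and other computations are free. KABC is a kernel algorithm.

**Theorem 3.** *Let $K\le N/2$, $\delta\le1/8$ and $m\ge2$. Suppose that $g$ takes one value $g_0\in[0,1/2]$ on all distinct pairs of some $Km$ points. For every $\delta$-PAC kernel algorithm, there is an environment with $2/m\le s_*^2\le4/m$ in which, with probability at least $1/7$, it makes at least*

$$\frac{NK}{128\,s_*^2}$$

*kernel evaluations.*

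The assumption holds for the Gaussian kernel in dimension $Km$, and for the kernel $(1-|x-y|)_+$ on the real line. Take the latter, with $K=N/2$ and $m,\delta$ fixed. Kernel algorithms then need time $\Omega(N^2)$, whereas HKABC takes $N^{1+o(1)}$. The proof uses a collision argument of the kind found in Fernández et al. (2019, Lemma 3.4).

**A refined budget is as hard as closest pair.** Consider Gaussian arms $\mathcal N(x_i,\sigma^2I_d)$ whose distinct means are at least $\Delta$ apart. The rate discussed by Thuot et al. (2026) for this case is

$$\tau\le C_0N\,\frac{\sigma^2}{\Delta^2}\log\frac N\delta. \tag{2}$$

It involves the variance $\sigma^2$ in one direction, whereas $s_*$ involves a total variance.

When $d\le\log(1/\delta)$ and $\Delta\le\sigma$, (2) is attainable in quadratic time. Run the loop of KABC on Euclidean empirical means, with threshold $\sigma\sqrt{2/n}\,(\sqrt d+\sqrt{2\log(N^2/\delta_k)})$. Start from a number $n$ of pulls per arm of order $\sigma^2\Delta^{-2}\log(N/\delta)$.

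The *$c$-gap closest pair problem* takes $M$ distinct Euclidean points as input. It asks whether all their distances are at least $1$ or some distance is at most $1/c$.

**Theorem 4.** *Fix $M,d,\sigma,\Delta$, $C_0\ge1$ and $\delta\le1/(M+2)$. Consider an algorithm that is $\delta$-PAC on all environments of arms $\mathcal N(x_i,\sigma^2I_d)$ with $N\le M+2$ and $K=N-1$. Suppose that, whenever distinct means are at least $\Delta$ apart, it satisfies (2) and stops within time $T$, with probability at least $1-\delta$.*

*Then $4\sqrt{C_0}$-gap closest pair on $M$ points of $\mathbb R^d$ can be solved in time $O(d(T+M)\log M)$, with error probability $O(\delta^{1/4}\log M)$.*

A Johnson–Lindenstrauss projection reduces any instance to $d=O(\log M)$, at the price of a factor $2$ in the gap. Now take $\delta=e^{-d}/(M+2)$. An almost linear time algorithm satisfying (2), with any constant $C_0$, would solve constant-gap closest pair in almost linear time. To our knowledge, this is open for every constant gap.

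The same barrier applies within the kernel setting. Let $\lambda_i$ be the top eigenvalue of the RKHS covariance of arm $i$. A natural refinement of (1) is

$$\tau=O\Big(N\max_{\nu_i\ne\nu_j}\Big[\frac{\mathcal V_i+\lambda_i\log(N/\delta)}{\Delta_{ij}^2}+\frac{\log(N/\delta)}{\Delta_{ij}}\Big]\Big). \tag{3}$$

Take $g(x,y)=e^{-\|x-y\|^2/2}$ and $\sigma^2=\Delta=1/d$. For distinct means,

$$\Delta_{ij}^2=2(1+2/d)^{-d/2}\big(1-e^{-\|x_i-x_j\|^2/(2+4/d)}\big)=\Omega(d^{-2}).$$

Functions in the unit ball of the RKHS are $1$-Lipschitz, so the Gaussian Poincaré inequality gives $\lambda_i\le1/d$. Also $\mathcal V_i\le1$. Hence (3) implies (2) when $d\le\log(1/\delta)$, and Theorem 4 applies to it.

## 5. Discussion

**Why the budget of KABC escapes the barrier.** The ratio $s_*$ makes a *single block* of observations accurate in norm. The factor $\log(N/\delta)$ then supplies many such blocks, and signed averages trade them for a larger gap. Under (2), with $d$ of order $\log N$, each arm supplies only a bounded number of accurate blocks.

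**Comparison with Thuot et al. (2025).** That work shows that bandit feedback closes the gap between polynomial-time and unrestricted Gaussian clustering. Theorem 4 gives evidence that a finer gap, between almost linear and polynomial time, survives adaptive sampling. This statement is conditional on the hardness of closest pair, and it concerns budgets within a constant factor of (2).

**Remaining gaps.** We do not know whether $\exp(O(\log^{2/3}K))$ can be made polylogarithmic, or whether $\alpha=2$ is possible for all translation-invariant kernels. Our constants and logarithmic factors are large, and we make no claim about practical speed.

## Appendix A. Proof of Theorem 1

The constant $C$ is fixed first. The constants $C_1,C_2,C_3$ depend only on $C$.

### A.1 Proof of the theorem

The theorem follows from a guarantee for one round.

**Lemma 5.** *Let $n\ge2$ and $\delta'\le1/4$. HCLUSTER$(n,\delta')$ makes $O(Nn\log(N/\delta'))$ pulls and takes time $N\kappa\,\ell^{O(1)}\big(nd+e^{O(\log^{2/3}K)}\big)$. With probability at least $1-\delta'$, it either gives up or returns $\mathcal C^*$, and it does not give up if $n\ge C_3/s_*^2$.*

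**(i) Correctness.** Since $\sum_k\delta/(4k^2)\le\delta$, the conclusion of Lemma 5 holds in all rounds with probability at least $1-\delta$. On this event, HKABC returns $\mathcal C^*$ by round $k_0=\lceil\log_2(C_3/s_*^2)\rceil$. We take $C_3\ge8$, so that $1\le k_0=O(k_*)$.

**(ii) Almost-sure termination.** A round $k\ge k_0$ gives up with probability at most $\delta/(4k^2)$, which tends to zero.

**(iii) Budget and time.** Sum the bounds of Lemma 5 over $k\le k_0$, and use $2^{k_0}\le2C_3/s_*^2$. This gives the budget. It also gives the time when $\kappa=C\ell^2$. When $\kappa=n$, use in addition $nx\le n^2+x^2$ with $x=e^{O(\log^{2/3}K)}$. ∎

### A.2 Proof of Lemma 5

Write $v(\nu)=\mathcal V(\nu)+1/n$ and $v_i=v(\nu_i)$. Given the features, let $m_i=\mathbb E_{\nu_i}F$. Let $y_i^*$ be the coarse sketch with true means in place of medians. We use three lemmas, proved in Appendix A.3.

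**Lemma 6 (Sketches).** *With probability at least $1-\delta'/3$, the following hold for all $i,j$.*

*(a) $v_i/2\le\hat v_i\le2v_i$.*

*(b) $\mathbb E_{\nu_i}\|F(X)-m_i\|^2\le2v_i$.*

*(c) $\|z_i-m_i\|\le3\sqrt{200v_i/n}$ and $\|y_i-y_i^*\|_\infty\le2\sqrt{v_i}$.*

*(d) If $n\Delta_{ij}^2\ge4(v_i+v_j)$, then $\|m_i-m_j\|\ge\Delta_{ij}/2$ or $\|y_i^*-y_j^*\|_\infty\ge\ell^2\sqrt{n/2}\,\Delta_{ij}$.*

**Lemma 7 (Signed averages).** *Let $r$ divide $L$. Let $Y_1,\dots,Y_L,Y_1',\dots,Y_L'$ be i.i.d. Euclidean vectors with $\mathbb P(\|Y_1-m\|>\rho)\le1/100$. There is an absolute $c_0>0$ such that, with probability at least $1-e^{-c_0L}$, some pattern $w$ satisfies*

$$\|Y^w-m\|\le2\rho,\qquad\|Y'^w-m\|\le2\rho,\qquad\|Y^w-Y'^w\|\le6\rho/\sqrt r .$$

**Lemma 8 (Partition of $\ell_\infty$).** *Let $H=\lceil\log_2(2K)\rceil$ and $B=4H\log(8DH)$. Any $M\le2K$ points of $\mathbb R^D$ can be randomly partitioned in time $O(MDH^2)$ so that:*

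- *every part has $\ell_\infty$ diameter at most $2B$;*
- *any two points at $\ell_\infty$ distance at most $1$ share a part with probability at least $1/2$.*

On the event of Lemma 6, every class $v$ of arm $i$ satisfies

$$v_i/4\le v\le8v_i,\qquad\text{and hence}\qquad\|z_i-m_i\|\le3\rho. \tag{4}$$

Moreover, arm $i$ belongs to its *canonical class*, the power of two in $[v_i,2v_i)$. This class is deterministic and is the same for equal arms.

**Type-I error: failing to connect equal arms.** Let $\nu_i=\nu_j$, and let $\rho$ correspond to their canonical class $v$. Condition on features that satisfy (b). By Markov's inequality, the blocks of the two arms satisfy the hypothesis of Lemma 7 with $m=m_i$. Hence every equal pair has a pattern as in Lemma 7, except with probability $N^2e^{-c_0L}\le\delta'/3$.

Fix sketches for which this holds together with Lemma 6. Consider a call LINK$(S)$ with $i,j\in S$, and condition on the earlier calls. By (c), $\|y_i-y_j\|_\infty\le4\sqrt v$. Step 1 therefore keeps $i$ and $j$ together with probability at least $1/2$. For their pattern $w$, both arms are active by (4).

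Two points at distance $x$ agree in one coordinate of a hash with probability $\mathbb E(1-|G|x/(30\rho))_+$, where $G\sim\mathcal N(0,1)$.

- If $x\le6\rho/\sqrt r$, this is at least $1-0.2/\sqrt r\ge e^{-0.4/\sqrt r}$.
- If $x>30\rho$, it is at most $1/\sqrt{2\pi}<e^{-0.9}$.

So $Y_i^w$ and $Y_j^w$ collide with probability at least $p$. The probability that some two active arms at distance more than $30\rho$ collide is at most

$$\tfrac12(2K)^2e^{-0.9q}\le\tfrac12e^{-0.4q}\le p/2.$$

Suppose that $i$ and $j$ share a part. If they collide and no distant pair does, both are joined to the first arm of their bucket. This has probability at least $p/2$ per hash, and so at least $1/2$ over $\lceil2/p\rceil$ hashes.

Each repetition thus connects $i$ and $j$ with probability at least $1/4$. All $C\ell$ repetitions fail with probability at most $e^{-C\ell/4}$. A union bound over at most $2N$ calls and $N^2$ pairs costs at most $\delta'/3$.

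With probability at least $1-\delta'$, then, Lemma 6 holds and every call connects all of its equal arms. The arms of $P$ consequently have distinct distributions. If $|P|=K$, then $P$ meets every group. In Step 4, the component of each arm contains the representative of its own group, so any returned partition is $\mathcal C^*$.

**Type-II error: connecting different arms.** We stay on the same event. Suppose that LINK joins $i$ to $j$ in class $v$. The joining rule, activity and (4) give

$$\|m_i-m_j\|\le(30+10+6)\rho\le C_1\sqrt{v_i/n}.$$

The two arms share a part, and $B=O(\ell^2)$. Therefore

$$\|y_i^*-y_j^*\|_\infty\le8B\sqrt v+2\sqrt{v_i}+2\sqrt{v_j}\le C_1\ell^2\sqrt{v_i+v_j}.$$

By (d), these two bounds force $n\Delta_{ij}^2\le C_2(v_i+v_j)$.

Now let $\nu_i\ne\nu_j$ and $n\ge C_3/s_*^2$. The two terms in the definition of $s_*$ give $\mathcal V_i\vee\mathcal V_j\le\Delta_{ij}^2/s_*^2$ and $1/n\le s_*^2\le4\Delta_{ij}^2/s_*^2$. Hence $n\Delta_{ij}^2\ge C_3(v_i+v_j)/10$. For $C_3>10C_2$, no edge joins different arms. Every call then returns the true partition of its input, and HCLUSTER does not give up.

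**Budget and time.** Each arm is pulled $3nL+C(n+\ell)=O(n\log(N/\delta'))$ times. We have $R=\kappa\ell^{O(1)}$ and $D\le\kappa n\ell^{O(1)}$. There are $O(\ell)$ levels, and each satisfies $tb_t\le t_0n+\kappa n$. Sketching therefore costs $\kappa nd\,\ell^{O(1)}$ per arm.

The inputs of all calls to LINK have total size $O(N)$. A call costs $\ell^{O(1)}(D+R3^r/p)$ per arm, and $3^r/p=e^{O(\log^{2/3}K)}$. ∎

### A.3 Proofs of Lemmas 6–8

For a feature $f$, let $V(\nu,f)=\mathbb E_\nu\|f-\mathbb E_\nu f\|^2$ and $\Delta_{ij}(f)=\|\mathbb E_{\nu_i}f-\mathbb E_{\nu_j}f\|$. Since features are unbiased for $g$, we have $\mathbb EV(\nu,f)=\mathcal V(\nu)$ and $\mathbb E\Delta_{ij}(f)^2=\Delta_{ij}^2$. Also $\|f(x)\|^2\le2\ell$.

**Lemma 9.** *For every $\nu$, $\ \mathbb P(V(\nu,f)>\kappa v(\nu))\le3e^{-C\ell/8}$.*

*Proof.* For plain Fourier features, $V(\nu,f)\le1\le nv(\nu)$, and there is nothing to prove.

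For a Gaussian mixture, let $Z=X-X'$ and $W(u)=\mathbb E[1-e^{-a(u)^2\|Z\|^2/2}]$. The function $W$ is nonincreasing, is at most $1$, and has integral $\mathcal V(\nu)$. Hence $uW(u)\le\mathcal V(\nu)$, and so $\theta(u)W(u)\le\ell v(\nu)$.

Condition on $u$. For fixed $z$, we can write $\langle\omega,z\rangle=\zeta G_z$ with $\zeta=a(u)\|z\|$ and $G_z\sim\mathcal N(0,1)$. Then

$$1-\cos(\zeta G_z)\le\min(2,\zeta^2G_z^2/2)\le2(1-e^{-\zeta^2/2})(2+G_z^2).$$

Now $V(\nu,f)=\theta(u)\,\mathbb E_Z[1-\cos\langle\omega,Z\rangle]$, which vanishes if $W(u)=0$. Otherwise, the ratio $V(\nu,f)/(\theta(u)W(u))$ is at most an average of $2(2+G_z^2)$ over $z$, under a probability measure that does not depend on $\omega$. By Jensen's inequality,

$$\mathbb E\exp\Big(\frac{V(\nu,f)}{8\theta(u)W(u)}\Big)\le\mathbb Ee^{(2+G^2)/4}=\sqrt{2e}<3.$$

Markov's inequality concludes, since $\kappa=C\ell^2$. ∎

**Proof of Lemma 6.** Each failure probability below is $O(e^{-L/24})$ or $O(e^{-C\ell/16})$. There are $O(N)$ events of the first kind and $C^2e^{O(\ell)}$ of the second, with implied constants independent of $C$. The union bound is therefore at most $\delta'/3$ for large $C$.

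(a) The estimate $\hat v_i$ averages $nL$ variables in $[0,3]$ with mean $v_i\ge1/n$. By (5) below, it fails with probability at most $2e^{-L/24}$.

(b) By Lemma 9, we may assume that $V(\nu_i,f)\le\kappa v_i$ for every arm and every drawn feature. The truncated variables $\min\{1,V(\nu_i,f)/(\kappa v_i)\}$ have mean at most $1/\kappa$. By (5), their sum over the $R$ fine features exceeds $2R/\kappa$ with probability at most $e^{-R/(3\kappa)}$.

(c) Given (b), each $Y_{ia}$ lies within $\rho_i=\sqrt{200v_i/n}$ of $m_i$ with probability at least $0.99$. By (6), more than half of them do, except with probability $e^{-L/8}$. The ball defining $z_i$ then has radius at most $2\rho_i$ and contains one of these points. Thus $\|z_i-m_i\|\le3\rho_i$.

In the coarse sketch, a rescaled block average has variance at most $v_i$. It errs by more than $2\sqrt{v_i}$ with probability at most $1/4$. By (6), the median does so with probability at most $e^{-C\ell/8}$.

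(d) Let $\xi=\Delta_{ij}(f)^2/\Delta_{ij}^2$. Then $\mathbb E\xi=1$. Since $\Delta_{ij}^2\ge8/n^2$, we also have $\xi\le\ell n^2$. The mixture $\bar\nu=(\nu_i+\nu_j)/2$ satisfies

$$V(\bar\nu,f)\ge\frac{\Delta_{ij}(f)^2}4,\qquad v(\bar\nu)=\frac{v_i+v_j}2+\frac{\Delta_{ij}^2}4\le\frac{n\Delta_{ij}^2}4.$$

Lemma 9 applied to $\bar\nu$ gives $\mathbb E[\xi;\xi>\kappa n]\le3\ell n^2e^{-C\ell/8}\le1/4$. There are two cases.

Suppose first that $\mathbb E[\xi;\xi\le t_0]\ge1/2$. By (5), the average of $\xi$ over the fine features is at least $1/4$, except with probability $e^{-R/(16t_0)}=e^{-C\ell/16}$. This is the first alternative.

Otherwise, $\mathbb E[\xi;t_0<\xi\le\kappa n]\ge1/4$. There are at most $2\ell$ levels, and their intervals $(t,2t]$ cover $(t_0,\kappa n]$. Some level $t$ therefore has $\mathbb P(\xi>t)\ge1/(16t\ell)$. One of its $Ct\ell^2$ features has $\xi>t$, except with probability $e^{-C\ell/16}$. In one of the two coordinates of this feature, the squared difference between $y_i^*$ and $y_j^*$ is at least

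$$\frac{b_t}\kappa\cdot\frac{t\Delta_{ij}^2}2\ge\frac{\ell^4n\Delta_{ij}^2}2.$$

This is the second alternative. ∎

**Proof of Lemma 7.** Fix one interval of $r$ indices. Let $J$ be the set of its indices $a$ for which both $Y_a$ and $Y_a'$ lie within $\rho$ of $m$.

Condition on the unordered pairs $\{Y_a,Y_a'\}$, which determine $J$. The two samples have the same law, so we can write $Y_a-Y_a'=\varepsilon_a\zeta_a$ with fixed vectors $\zeta_a$ and independent uniform signs $\varepsilon_a$. For $a\in J$ we have $\|\zeta_a\|\le2\rho$. By Markov's inequality, the set

$$A=\Big\{\varepsilon'\in\{-1,1\}^J:\ \Big\|\sum_{a\in J}\varepsilon_a'\zeta_a\Big\|^2\le8\rho^2r\Big\}$$

contains at least half of the cube.

Call the interval *successful* if $|J|\ge3r/4$ and $(\varepsilon_a)_{a\in J}$ is within Hamming distance $r/8$ of some $\varepsilon'\in A$. In that case, set $w_a=\varepsilon_a\varepsilon_a'$ on $J$ and $w_a=0$ elsewhere. Then $\sum_aw_a\ge3r/4-r/4=r/2$, so $w$ is a pattern. Moreover,

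$$\|Y^w-Y'^w\|\le\frac{\sqrt{8\rho^2r}}{r/2}\le\frac{6\rho}{\sqrt r},\qquad\|Y^w-m\|\vee\|Y'^w-m\|\le\frac{r\rho}{r/2}=2\rho.$$

By (6), $\mathbb P(|J|<3r/4)\le e^{-r/10}$. By (7), the Hamming condition fails with probability at most $2e^{-r/64}$. So the interval fails with probability at most $3e^{-r/64}$.

The interval also succeeds whenever $|J|=r$ and $\varepsilon\in A$. So it fails with probability at most $1-0.98^r/2$. The first bound handles large $r$, and the second handles the finitely many other values. Together they give a failure probability of at most $e^{-c_0r}$ for every $r\ge1$. The $L/r$ intervals are independent, which proves the lemma. ∎

**Proof of Lemma 8.** Replace each point $y$ by $(y,-y)\in\mathbb R^{2D}$. Start with all points in one *open* group, and perform the following step $H$ times.

1. Draw independent exponential variables $E_1,\dots,E_{2D}$ with mean $4H$.
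2. Center each open group at its coordinatewise median. Label each point by the first coordinate $j$ at which it exceeds $B-E_j$, if there is one.
3. Within each open group, the unlabeled points form a finished part, and the points with a common label form a new open group.

At the end, break the open groups into singletons. Each step takes time $O(MDH)$ by sorting.

All centered coordinates of an unlabeled point are at most $B$, for both signs. This gives the diameter bound.

With probability at least $1-2DHe^{-B/(4H)}=3/4$, every exponential variable is at most $B$. A labeled point then exceeds the median in the coordinate of its label. So open groups halve at each step, and they are singletons at the end.

Finally, take two points at distance at most $1$ in the same open group. A centered value $x$ exceeds $B-E_j$ with probability $\min\{1,e^{(x-B)/(4H)}\}$. The events for the two points are nested, and the ratio of their probabilities is at least $e^{-1/(4H)}$. Given that $j$ is the first coordinate to label either point, it therefore labels both with probability at least $1-1/(4H)$. Over $H$ steps, the points are separated with probability at most $1/4$. They thus share a finished part with probability at least $1/2$. ∎

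### A.4 Concentration inequalities

Let $Z$ be a sum of $m$ independent variables in $[0,1]$. The Chernoff bounds state that

$$\mathbb P(Z\le\mu/2)\le e^{-\mu/8}\ \text{ if }\mathbb EZ\ge\mu,\qquad\mathbb P(Z\ge2\mu)\le e^{-\mu/3}\ \text{ if }\mathbb EZ\le\mu. \tag{5}$$

Hoeffding's inequality states that, for $t\ge0$,

$$\mathbb P(Z-\mathbb EZ\ge t)\le e^{-2t^2/m}. \tag{6}$$

Let $\varepsilon$ be uniform on $\{-1,1\}^m$, let $A$ be a nonempty subset of this cube, and let $d_H$ be the Hamming distance. Talagrand (1995, Proposition 2.1.1) gives, for $t\ge0$,

$$\mathbb P(d_H(\varepsilon,A)\ge t)\le e^{-t^2/m}/\mathbb P(\varepsilon\in A). \tag{7}$$

## Appendix B. Proofs of the Lower Bounds

In B.1 and B.2 we bound a probability averaged over a random environment. The bound then holds for some fixed environment.

### B.1 Proof of Proposition 2

Let $x_1,\dots,x_K$ be the given points. Set $\eta_2=(1-p)\delta_{x_1}+p\delta_{x_2}$, and $\eta_k=\delta_{x_k}$ for $k\ne2$. The pair $(\eta_1,\eta_2)$ contributes $p/(1-p)$ to the minimum defining $s_*^2$. Every other pair has embeddings at least $1/2$ apart and contributes at least $1/4$. Hence $p\le s_*^2\le2p$.

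Give arm $k\le K$ the law $\eta_k$. Give each other arm the law $\eta_1$ or $\eta_2$, by independent fair coins. Call such an arm *silent* if all of its $n_i$ observations equal $x_1$.

Given the history at stopping, the laws of the silent arms are independent, and each equals $\eta_1$ with probability $1/(1+(1-p)^{n_i})\ge1/2$. The conditional probability of success is thus at most $1/(1+\Sigma)$, where $\Sigma=\sum_{\text{silent}}(1-p)^{n_i}$. If $\Sigma>8\delta$, the conditional error is at least $4\delta$. So the algorithm stops with $\Sigma>8\delta$ with probability at most $1/4$.

With probability at least $1/2$, at least $(N-K)/2\ge N/4$ of the random arms have law $\eta_1$, and these are silent. Hence, with probability at least $1/4$, either $\tau=\infty$, or $\Sigma\le8\delta$ and there are $M\ge N/4$ silent arms. In the latter case, convexity gives $M(1-p)^{\tau/M}\le8\delta$. The claim follows from $-\log(1-p)\le2p\le2s_*^2$. ∎

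### B.2 Proof of Theorem 3

Index the points by $[K]\times[m]$, and let $\eta_k$ be uniform on $\{k\}\times[m]$. Distinct laws have $\Delta_{ij}^2=2(1-g_0)/m$, and each has variance $(1-g_0)(1-1/m)$. Hence $2/m\le s_*^2\le4/m$. Give arm $k\le K$ the law $\eta_k$. Give arm $i>K$ the law $\eta_{c_i}$, with independent uniform $c_i\in[K]$.

Fix $i>K$. Represent its $t$-th observation as $(c_i,\pi(J_t))$, where $\pi$ is a uniform permutation of $[m]$ and the $J_t$ are independent and uniform. Condition on the $J_t$, on the observation sequences of all other arms, and on the algorithm's randomness. Only $(c_i,\pi)$ remains random.

Call an evaluation *crossing* if it compares an observation of arm $i$ with one of another arm, and let $Q_i$ count these. The answers to all other evaluations are now fixed. Any given crossing evaluation returns $g_0$ unless the two points coincide, which has probability $1/(Km)$.

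Consider the fictitious run in which every crossing evaluation returns $g_0$. This run is deterministic. With probability at least $7/8$, none of its first $\lfloor Km/8\rfloor$ crossing evaluations is a coincidence. If in addition the real run stops with $Q_i\le Km/8$, then the two runs agree. The fictitious output is correct for at most one value of $c_i$. Therefore

$$1-\delta\le\mathbb P(Q_i>Km/8)+\frac18+\frac1K,$$

and so $\mathbb P(Q_i>Km/8)\ge1/4$.

The fraction of arms $i>K$ with $Q_i>Km/8$ lies in $[0,1]$ and has mean at least $1/4$. It is thus at least $1/8$ with probability at least $1/7$. Each evaluation is counted for at most two arms. On this event, the number of evaluations is at least

$$\frac{(N-K)Km}{128}\ge\frac{NK}{128s_*^2}. \qquad ∎$$

### B.3 Proof of Theorem 4

An adaptive algorithm may spend many pulls on a close pair, so its total budget need not reveal that pair. We use its allocation instead, to discard half of the points at a time.

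**The reduction.** Let $c=4\sqrt{C_0}$. Rescale the points so that either all distances are at least $\Delta$ ("far") or some distance is at most $\Delta/c$ ("close"). Put $n_0=8C_0\sigma^2\Delta^{-2}\log(1/\delta)$. Start with the set $S$ of all points, and repeat the following stage while $|S|\ge2$.

1. Create an arm $\mathcal N(x,\sigma^2I_d)$ for each $x\in S$. Add two arms with a common mean $x_0$ at distance at least $\Delta$ from $S$. Thus $N=|S|+2$ and $K=N-1$.
2. Simulate the algorithm. If it is about to exceed the time $T$ or the bound $\bar\tau$ in (2), answer "close".
3. Otherwise, keep in $S$ only the points whose arms were pulled more than $n_0$ times.

If the loop ends, answer "far".

Since $N\le2|S|$ and $N\le1/\delta$, we have $\bar\tau\le n_0|S|/2$. Each stage therefore at least halves $S$. There are at most $\log_2M$ stages, which gives the running time.

**The far case.** Every stage satisfies the separation hypothesis. The error probability is at most $\delta\log_2M$.

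**The close case.** Let $\|x_i-x_j\|\le\Delta/c$, and consider a stage in which both points belong to $S$. Let $E$ be the event that the simulation stops within its limits, returns the true partition, and pulls arm $i$ at most $n_0$ times.

Define a second environment by moving the mean of arm $i$ to $x_j$, and by moving one copy of $x_0$ by a small distance $\epsilon>0$. It also has $K$ groups, but its partition is different. Its law $\mathbb P'$ therefore satisfies $\mathbb P'(E)\le\delta$.

Let $\Lambda_t$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$ after $t$ pulls. Let $N_i(t)$ and $N_0(t)$ count the pulls of the two moved arms. Under $\mathbb P'$, the process

$$\Lambda_t^2\exp\Big(-\frac{N_i(t)\|x_i-x_j\|^2+N_0(t)\epsilon^2}{\sigma^2}\Big)$$

is a martingale with mean one. The simulation makes at most $\bar\tau$ pulls. Optional stopping and the Cauchy–Schwarz inequality thus give

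$$\mathbb P(E)^2\le\mathbb P'(E)\,\mathbb E'[\Lambda_\tau^2\mathbf 1_E]\le\delta\exp\Big(\frac{n_0\Delta^2}{c^2\sigma^2}+\frac{\bar\tau\epsilon^2}{\sigma^2}\Big)=\delta^{1/2}e^{\bar\tau\epsilon^2/\sigma^2}.$$

Letting $\epsilon\to0$ yields $\mathbb P(E)\le\delta^{1/4}$. The stage therefore discards $x_i$ with probability at most $\delta+\delta^{1/4}$, and the same holds for $x_j$.

The reduction can answer "far" only after discarding one of these two points. Its error probability is at most $2(\delta+\delta^{1/4})\log_2M$. ∎
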